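\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rel}{\mathrm{Rel}}
\newcommand{\error}{\mathrm{error}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcJ}{\mathcal{J}}
\newcommand{\mcN}{\mathcal{N}}

\title{Multitask Learning via Attribute-Efficient Learning:\\ Reductions and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

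\begin{document}
\maketitle

\begin{abstract}
We study multitask learning of Boolean functions of $d$ variables whose relevant variables all lie in one unknown set of size $k$, and give a black-box reduction to single-task learning. Every concept class that can be learned in polynomial time from $\poly(k)\log d$ samples can be multitask learned in polynomial time from $\poly(k)$ samples-per-task, provided that this many suffice statistically. The task distributions are arbitrary. For parities, decision lists, halfspaces and DNF formulas, $\log d$ tasks are enough and the two problems are equivalent.

We also show that $\log d$ is the exact threshold. If noisy sparse parities are hard to learn, the conclusion fails when $\log d$ is replaced by any faster-growing function. In particular, distribution-free attribute-efficient learning is separated from multitask learning, which answers a question of Bairaktari, Blanc, Tan, Ullman and Zakynthinou. Finally, if Goldreich's generator is subexponentially secure, the reduction's overhead in the number of tasks is optimal up to a polynomial.
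\end{abstract}

\section{Introduction}

In \emph{multitask learning} we face many related prediction problems, none of which comes with enough data to be solved alone. A common way to relate the problems is to assume a \emph{shared representation}. The statistical theory of this assumption is well developed~\cite{Bax00,MPR16,ABB24}: the cost of finding the representation is spread over the tasks, and each task pays only for its own predictor. Efficient algorithms, however, have been designed one model at a time, mostly for linear models with well-behaved inputs (e.g.~\cite{TJJ21,DDF26}).

Bairaktari, Blanc, Tan, Ullman and Zakynthinou~\cite{BBTUZ22} studied the computational question when the representation is a set of $k$ out of $d$ Boolean features. The single-task counterpart is \emph{attribute-efficient learning}~\cite{Lit88}, where the sample complexity may grow polylogarithmically with $d$. The aim of multitask learning is to remove this dependence from the number of samples-per-task. They achieved this for large-margin halfspaces by a new boosting algorithm, and asked whether it can be done for every attribute-efficiently learnable class. As evidence that it cannot, they gave a separation for a specific distribution. They left the distribution-free case open.

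In this work we show that the distribution-free answer is decided by how the single-task sample complexity grows with $d$. If it grows like $\log d$, then the answer is yes, for every class and regardless of how the single-task learner works. If it may grow any faster, then under an average-case assumption the answer is no.

\subsection{Our Results}

We state our results informally and for constant error, leaving definitions to Section~\ref{sec:prelims}. There are $n$ tasks with $m$ samples each. Every task has its own distribution and its own target in a class $\mcC$, and all the targets depend on the same $k$ features. We want small error on average over the tasks. Let $K$ be the largest number of concepts supported on one set of $k$ features. With unlimited time, $m=O(\log K)$ samples-per-task and $n=O(k\log d)$ tasks suffice. For the usual classes, $\log K\le\poly(k)$.

\medskip\noindent\textbf{A General Reduction.}
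Our main theorem divides the sample complexity of any learner by $\log d$, at the price of a factor $\log K$.

\begin{theorem}[Informal]\label{thm:intro-main}
Suppose that $\mcC$ can be learned in polynomial time from $M\log d$ samples, where $M\ge1$. Then $\mcC$ can be multitask learned in polynomial time from $O(M\log K)$ samples-per-task, given $O(K\log d)$ tasks.
\end{theorem}

Thus, when $M=\poly(k)$, an efficient algorithm can work with $\poly(k)$ samples-per-task whenever an inefficient one can. The only earlier distribution-free result of this kind that we know is the boosting algorithm of~\cite{BBTUZ22}, which needs a weak-learning assumption.

The reduction never looks for the relevant features. A random set of about $\log d/\log K$ tasks has a common target with probability $1/\poly(d)$, and together these tasks hold enough data for the single-task learner. Kearns and Li~\cite{KL93} guess clean subsamples in a similar way to tolerate malicious noise. Two new difficulties arise here. First, the guessed tasks may have distributions unrelated to that of the task we want to solve. We handle this by adding that task's own data and using exchangeability. Second, choosing among $\poly(d)$ guesses would cost a task $\log d$ samples, which is the very cost we want to avoid. We show that $K$ guesses serve nearly all tasks, so the tasks can select a short list jointly.

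The proof uses only that there are at most $K$ distinct targets. This model is due to Crammer and Mansour~\cite{CM12}. Deng and Qiao~\cite{DQ24} showed that empirical risk minimization in it is NP-hard, and gave efficient learners that need either a common marginal or a structural condition on $\mcC$.

\medskip\noindent\textbf{An Equivalence for Standard Classes.}
For classes with a mild closure property, a second reduction removes the factor $K$ from the number of tasks.

\begin{theorem}[Informal]\label{thm:intro-equiv}
Let $\mcC$ be the class of parities, decision lists, halfspaces, or $k$-term DNF formulas on $k$ of the $d$ variables. Then $\mcC$ can be multitask learned in polynomial time with $\poly(k)$ samples-per-task and $\poly(k)\log d$ tasks if and only if it can be learned in polynomial time from $\poly(k)\log d$ samples.
\end{theorem}

Extending the guarantee of~\cite{BBTUZ22} to parities or decision lists is therefore the same problem as the long-studied single-task one (see~\cite{KS06}). Applied to Winnow, the method also recovers their sample bounds for large-margin halfspaces.

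\medskip\noindent\textbf{Both Overheads Are Necessary.}
Compared with an inefficient learner, Theorem~\ref{thm:intro-main} loses a factor $M$ in the samples-per-task and up to a factor $K$ in the number of tasks. We show that a polynomial loss is unavoidable in each. Both lower bounds allow arbitrary output hypotheses.

\begin{theorem}[Informal]\label{thm:intro-samples}
Assume that noisy sparse parities are hard to learn. Let $M=M(d)\le 2^{\sqrt{\log d}}$ tend to infinity, however slowly. There is a class with $k=\Theta(\log^2M)$ such that:
\begin{enumerate}
\item it can be learned in polynomial time from $O(M\log d)$ samples, under every distribution,
\item it can be multitask learned from $O(k\log k)$ samples-per-task by exhaustive search, but
\item every polynomial-time multitask learner needs $M^{\Omega(1)}=2^{\Omega(\sqrt k)}$ samples-per-task, even when it has $\poly(d)$ tasks.
\end{enumerate}
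\end{theorem}

Taking $M=\log d$ solves the open problem of~\cite{BBTUZ22}. One task can be learned from $O(\log^2d)$ samples, and $\tilde O((\log\log d)^2)$ samples-per-task suffice statistically, yet efficient learners need $(\log d)^{\Omega(1)}$. In the earlier separation, the class depends on $m$ and has $\log K>m$, and hardness is shown at a smaller error than the inefficient learner attains. Here all three statements hold at the same error.

\begin{theorem}[Informal]\label{thm:intro-tasks}
Assume that Goldreich's generator is subexponentially secure. For every large constant $r$ there is a class of $r$-juntas, with $M=O(r)$ and $K\le k^r$, for which every polynomial-time multitask learner needs either $k^{\Omega(r)}\log d$ tasks or $k^{\Omega(r)}$ samples-per-task, on an infinite sequence of pairs $(d,k)$.
\end{theorem}

Our reductions are unconditional. The lower bounds rest on specific assumptions, stated in Section~\ref{sec:lower}, and we do not determine the best exponents of $M$ and $K$.

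\section{Preliminaries}\label{sec:prelims}

We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. For $f:\bits^d\to\bits$, let $\rel(f)$ be the set of coordinates on which $f$ depends. For $U\subseteq[d]$ let $\chi_U(x)=\prod_{v\in U}x_v$. A \emph{family} $\mcC=(\mcC_{d,k})_{2\le k\le d}$ consists of classes of functions on $\bits^d$ with $|\rel(f)|\le k$. Hypotheses are circuits, and algorithms are clocked so that their time bounds hold on all inputs.

\begin{definition}[Single-Task Learning]
A \emph{learner with $s$ samples and error $\eps$} for a class receives $s$ i.i.d.\ examples from an arbitrary distribution $D$ labeled by a member of the class. It returns $h$ with $\E\big[\Pr_{(x,y)\sim D}[h(x)\ne y]\big]\le\eps$. A family is \emph{log-learnable} if it has a $\poly(d/\eps)$-time learner with $\poly(k/\eps)\log d$ samples.
\end{definition}

\begin{definition}[Multitask Learning]
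An instance for $\mcC_{d,k}$ consists of distributions $D^{(1)},\dots,D^{(n)}$, labeled by targets $f^{(1)},\dots,f^{(n)}\in\mcC_{d,k}$ with $|\bigcup_i\rel(f^{(i)})|\le k$. Let $\error^{(i)}(h)=\Pr_{(x,y)\sim D^{(i)}}[h(x)\ne y]$. A \emph{multitask learner with $n$ tasks, $m$ samples-per-task and error $\eps$} receives $m$ independent examples from each $D^{(i)}$. On every instance it returns $h^{(1)},\dots,h^{(n)}$ with
\[
\E\Big[\frac1n\sum_{i\in[n]}\error^{(i)}(h^{(i)})\Big]\le\eps .
\]
\end{definition}

This is the model of~\cite{BBTUZ22}, stated in expectation. Error $\eps$ with confidence $1-\delta$ gives expected error at most $\eps+\delta$. Conversely, running a multitask learner on $O(\log(1/\delta)/\eps)$ disjoint groups of tasks of equal size gives error $2\eps$ with confidence $1-\delta$, by a Chernoff bound. This does not change $m$.

Let $(\mcC\mid V)=\{f\in\mcC_{d,k}:\rel(f)\subseteq V\}$, and let $K$ be a known upper bound on $\max_{|V|=k}|(\mcC\mid V)|$. Every instance has at most $K$ distinct targets. We will use two standard facts.

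\begin{fact}[Occam's razor]\label{fact:occam}
Returning any tuple of concepts on $k$ common features that fits all the samples gives error at most $(k\ln d+n\ln K+1)/(nm)$.
\end{fact}
\begin{proof}
There are at most $d^kK^n$ tuples. One with average error above $z$ fits the samples with probability at most $e^{-nmz}$. Take a union bound and integrate over $z$.
\end{proof}

\begin{fact}[Winnow~\cite{Lit88}; see {\cite[Chapter 8]{MRT18}}]\label{fact:winnow}
There is a $\poly(F,W,1/\eps)$-time algorithm that uses $O(W^2\log(2F)/\eps)$ samples and has expected error at most $\eps$ on every distribution over $\bits^F\times\bits$ for which some $w$ with $\|w\|_1\le W$ satisfies $y\langle w,x\rangle\ge1$ on the support.
\end{fact}

This is the $O(W^2\log(2F))$ mistake bound, with the online algorithm stopped at a random time.

\section{Efficient multitask learning from any learner}\label{sec:upper}

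We prove Theorem~\ref{thm:intro-main} as a tradeoff between time and samples, governed by a group size $L$.

\begin{theorem}[General reduction]\label{thm:main}
Let $\mcA$ be a learner for a class with $s$ samples, error $\eps\le1/2$ and running time $T$. Let $K\ge1$ and $L\ge2$ be integers, and set $\Gamma=2K/\eps$. Any $n\ge\Gamma L$ tasks with at most $K$ distinct targets from the class can be learned with error $6\eps$ from
\[
m=\left\lceil\frac{2s}{L}\right\rceil+\left\lceil\frac{\ln\Gamma}{\eps^2}\right\rceil
\]
samples-per-task, in time $\Gamma^L\cdot\poly(n,m,d,T)$.
\end{theorem}

\begin{corollary}\label{cor:poly}
If $\mcA$ learns $\mcC_{d,k}$, then for every $n\ge\min\{\Gamma,\sqrt d\}\log d$ there is a $\poly(n,d,T,\log K,1/\eps)$-time multitask learner for $\mcC_{d,k}$ with error $6\eps$ and
\[
m=O\left(\Big(\frac{s}{\log d}+\frac1{\eps^2}\Big)\log\Gamma\right).
\]
\end{corollary}

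\begin{corollary}\label{cor:nogap}
For a log-learnable family, the following are equivalent.
\begin{enumerate}
\item[(a)] It has a $\poly(d/\eps)$-time multitask learner with $\poly(k/\eps)$ samples-per-task.
\item[(b)] It has a multitask learner with $\poly(k/\eps)$ samples-per-task, with no limit on the time or the number of tasks.
\item[(c)] One can take $K=2^{\poly(k)}$.
\end{enumerate}
All three hold if the family is closed under renaming variables and deleting irrelevant ones.
\end{corollary}

For a nonempty list $S$ of labeled examples, let $\mcB(S)$ be the output of $\mcA$ on $s$ examples drawn from $S$ uniformly with replacement. We write $\sqcup$ for concatenation, and $P_-$ for the list $P$ without its last example. The algorithm is shown in Figure~\ref{fig:pool}.

\begin{figure}[H]
\centering
\fbox{\begin{minipage}{0.94\linewidth}
\textsc{Pool}$(S^{(1)},\dots,S^{(n)},\mcA,K,L,\eps)$:

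\smallskip
\textbf{Input:} Samples $S^{(1)},\dots,S^{(n)}$ of size $q+q'$, where $q=\lceil 2s/L\rceil$ and $q'=\lceil\eps^{-2}\ln\Gamma\rceil$.

\textbf{Output:} One hypothesis per task.

\smallskip
Set $R=\lceil\Gamma^L\rceil$ and $t=\lceil K\ln(1/\eps)\rceil$. Split each $S^{(i)}$ into $P^{(i)}$ of size $q$ and $Q^{(i)}$ of size $q'$.
\begin{enumerate}
\item (Guess helpers). Draw independent uniform $(L-1)$-subsets $H_1,\dots,H_R$ of $[n]$.
\item (Train). For all $i\in[n]$ and $\rho\in[R]$, let
\[
h_{i,\rho}=\mcB\Big(P^{(i)}_-\sqcup\bigsqcup_{j\in H_\rho}P^{(j)}\Big),
\]
and let $\hat e_{i,\rho}$ be the fraction of $Q^{(i)}$ that $h_{i,\rho}$ misclassifies.
\item (Select a short list). Define $\cost(\Lambda)=\frac1n\sum_i\min_{\rho\in\Lambda}\hat e_{i,\rho}$, where an empty minimum is $1$. Start with $\Lambda=\emptyset$ and repeat $t$ times: add a $\rho$ that minimizes $\cost(\Lambda\cup\{\rho\})$.
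\end{enumerate}
For each $i$, output $h_{i,\rho}$ for a $\rho\in\Lambda$ that minimizes $\hat e_{i,\rho}$.
\end{minipage}}
\caption{Pseudocode for the general reduction}\label{fig:pool}
\end{figure}

We first show that tasks with one target can pool their data even when their distributions differ. Drawing i.i.d.\ examples from the mixture of the tasks would place random demands on each task, and the largest demand grows with $L$. We avoid this with a leave-one-out argument in the style of~\cite{HLW94}.

Call a set $J$ of tasks \emph{compatible} if $\mcA$ has expected error at most $\eps$ on every distribution supported on the union of the supports of the $D^{(i)}$, $i\in J$. Tasks with a common target are compatible. For $i\in J$ define
\[
e(J,i)=\E\Big[\error^{(i)}\Big(\mcB\Big(P^{(i)}_-\sqcup\bigsqcup_{j\in J\setminus\{i\}}P^{(j)}\Big)\Big)\Big],
\]
where the expectation is over independent $P^{(j)}\sim(D^{(j)})^q$ and the coins of $\mcB$.

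\begin{lemma}[Pooling]\label{lem:pool}
If $J$ is compatible and $|J|\,q\ge2s$, then $\frac1{|J|}\sum_{i\in J}e(J,i)\le2\eps$.
\end{lemma}
\begin{proof}
Fix $S=\bigsqcup_{i\in J}P^{(i)}=((x_a,y_a))_{a\in[N]}$, where $N=|J|q$. Draw $a_0,a_1,\dots,a_s$ independently and uniformly from $[N]$, and run $\mcA$ on examples $a_1,\dots,a_s$. By compatibility, applied to the uniform distribution on $S$, the output errs on example $a_0$ with probability at most $\eps$.

The event $a_0\notin\{a_1,\dots,a_s\}$ has probability at least $1-s/N\ge1/2$. Conditioned on it, $a_0$ is uniform, and the other indices are independent and uniform in $[N]\setminus\{a_0\}$. Writing $S_{-a}$ for $S$ without position $a$, we obtain
\[
\frac1N\sum_{a\in[N]}\Pr\big[\mcB(S_{-a})(x_a)\ne y_a\big]\le2\eps .
\]
Now take the expectation over $S$. If position $a$ belongs to task $i$, then $(x_a,y_a)\sim D^{(i)}$ is independent of $S_{-a}$. The list $S_{-a}$ has $q-1$ examples from task $i$ and $q$ from each other task, and $\mcB$ ignores their order. So the $a$-th term has expectation $e(J,i)$. Each task owns $q$ positions, which proves the claim.
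\end{proof}

Next we show that a few of the guesses serve almost every task. Define
\[
\OPT=\min_{\Lambda\subseteq[R],\ 1\le|\Lambda|\le K}\ \frac1n\sum_{i\in[n]}\min_{\rho\in\Lambda}\error^{(i)}(h_{i,\rho}).
\]
The next two lemmas assume the hypotheses of Theorem~\ref{thm:main}.

\begin{lemma}[A short list exists]\label{lem:exists}
$\E[\OPT]\le4\eps$.
\end{lemma}
\begin{proof}
Partition the tasks into at most $K$ parts according to their targets. Call a part $I$ \emph{large} if $|I|\ge\eps n/K=2n/\Gamma$. A large part has $|I|\ge2L$, so
\[
\Pr[H_\rho\subseteq I]\ge\Big(\frac{|I|-L}{n}\Big)^{L-1}\ge\Gamma^{-(L-1)}.
\]
Let $\rho(I)$ be the first $\rho$ with $H_\rho\subseteq I$. It fails to exist with probability at most $e^{-\Gamma}\le\eps/2$.

Condition on its existence. Then $H=H_{\rho(I)}$ is a uniform $(L-1)$-subset of $I$, independent of the samples and the coins of $\mcB$. If $i$ is uniform in $I\setminus H$, then $J=H\cup\{i\}$ is a uniform $L$-subset of $I$, and $i$ is uniform in $J$ given $J$. Lemma~\ref{lem:pool} therefore gives
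\[
\E\Big[\sum_{i\in I\setminus H}\error^{(i)}(h_{i,\rho(I)})\Big]=(|I|-L+1)\,\E_{J,i}[e(J,i)]\le2\eps|I|.
\]
Let $\Lambda$ consist of the indices $\rho(I)$ that exist, or of any one index if none do. The tasks just considered contribute at most $2\eps n$ to the expected total error. Every other task contributes at most $1$. At most $\eps n$ tasks lie in parts that are not large. In expectation, at most $\eps n/2$ lie in large parts with no $\rho(I)$. At most $KL\le\eps n/2$ lie in the sets $H_{\rho(I)}$. The sum is at most $4\eps n$.
\end{proof}

The last lemma combines the usual analysis of the greedy algorithm~\cite{NWF78} with a count in which the choice of $\Lambda$ is charged to all tasks together.

\begin{lemma}[A short list can be found]\label{lem:select}
Fix the outcome of Steps 1 and 2 apart from the samples $Q^{(i)}$. The expected average error of the output is at most $\OPT+2\eps$.
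\end{lemma}
\begin{proof}
Let $\Lambda^\star$ attain $\OPT$. It does not depend on the $Q^{(i)}$, so $\E[\cost(\Lambda^\star)]\le\OPT$. For any $\Lambda$, the gain of a given task from adding all of $\Lambda^\star$ is attained by adding one of its members. Hence
\[
\sum_{\rho\in\Lambda^\star}\big(\cost(\Lambda)-\cost(\Lambda\cup\{\rho\})\big)\ge\cost(\Lambda)-\cost(\Lambda^\star).
\]
While the right side is positive, each greedy step multiplies it by at most $1-1/K$. It starts at most $1$ and never increases, so the final list has $\cost(\Lambda)\le\cost(\Lambda^\star)+\eps$.

The output is described by a map $\phi:[n]\to[R]$ that takes at most $t$ values. There are at most $R^tt^n$ such maps. Since $t\le K/\eps=\Gamma/2$, $R\le\Gamma^{2L}$ and $\Gamma L\le n$,
\[
\ln(R^tt^n)\le\Gamma L\ln\Gamma+n\ln\Gamma\le2n\ln\Gamma .
\]
For fixed $\phi$, the quantity $\Delta_\phi=\frac1n\sum_i\big(\error^{(i)}(h_{i,\phi(i)})-\hat e_{i,\phi(i)}\big)$ is an average of $nq'$ independent centered variables, each with range of length $1$. By Hoeffding's lemma it is subgaussian with variance proxy $1/(4nq')$. Thus
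\[
\E\big[\max_\phi\Delta_\phi\big]\le\sqrt{\frac{2n\ln\Gamma}{2nq'}}\le\eps .
\]
The average error of the output is at most $\cost(\Lambda)+\max_\phi\Delta_\phi$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:exists} and~\ref{lem:select} bound the error by $6\eps$. The algorithm calls $\mcA$ a total of $nR$ times and evaluates each hypothesis on $q'$ points. It then makes $t\le n$ passes over an $n\times R$ table.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
If $\Gamma\le\sqrt d$, apply Theorem~\ref{thm:main} with $L=\lfloor\log d/\log\Gamma\rfloor\ge2$. Then $\Gamma^L\le d$, $\Gamma L\le n$, and $2s/L\le4s\log\Gamma/\log d$. Otherwise $s<2s\log\Gamma/\log d$, and we run $\mcA$ on each task separately.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nogap}]
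Corollary~\ref{cor:poly} shows that (c) implies (a), and (a) clearly implies (b). Assume (b) with $\eps=1/4$, and suppose that $(\mcC\mid V)$ shatters $v$ points. Give each task the uniform distribution on these points and an independent random labeling. Any learner then has expected error at least $\frac12(1-m/v)$, so $v\le2m$. The class $(\mcC\mid V)$ lives on a domain of $2^k$ points, so by the Sauer--Shelah lemma its size is at most $(2^k+1)^{2m}$. This is (c).

Under the closure conditions, $(\mcC\mid V)$ is a copy of a subclass of $\mcC_{k,k}$. The same argument with $n=1$, applied to the single-task learner for $\mcC_{k,k}$, gives (c).
\end{proof}

\subsection{An equivalence for classes with templates}\label{sec:templates}

\textsc{Pool} needs many tasks because it must find tasks with the same target. For many classes we can give \emph{any} $\log d$ tasks the same target by changing the features. The property that we need is a form of completeness under projections~\cite{SV85}.

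\begin{definition}[Templates]
A family \emph{has templates} if there is a polynomial $k'=k'(k)$ such that, for every $k$, some $G:\bits^{k'}\to\bits$ and $\pi:[k']\to[k]$ satisfy the following.
\begin{enumerate}
\item For all $d'$ and all distinct $w_1,\dots,w_{k'}\in[d']$, the function $G(x_{w_1},\dots,x_{w_{k'}})$ is in $\mcC_{d',k'}$.
\item For all distinct $v_1,\dots,v_k\in[d]$ and all $f\in(\mcC\mid\{v_1,\dots,v_k\})$, there are maps $\psi_1,\dots,\psi_{k'}:\bits\to\bits$ with
$f(x)=G\big(\psi_1(x_{v_{\pi(1)}}),\dots,\psi_{k'}(x_{v_{\pi(k')}})\big)$.
\end{enumerate}
\end{definition}

Each input of $G$ is tied to one feature, which $f$ may keep, negate, or replace by a constant. The following families have templates.
\begin{itemize}
\item \emph{Parities and conjunctions.} Take $G$ to be the parity or conjunction of $k$ inputs.
\item \emph{$k$-term DNF formulas.} Take an OR of $k$ disjoint ANDs of $k$ inputs each.
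\item \emph{Decision lists of length $k$.} Take a list with $k$ rounds, each having one rule for every feature and output value, followed by two rules for the default value. Unused rules are set to false.
\item \emph{Halfspaces, with no margin condition.} A halfspace on $k$ bits has integer weights and threshold of magnitude below $2^b$, where $b=O(k\log k)$~\cite{Mur71}. Take $G=\mathrm{sign}\big(\sum_{j=0}^k\sum_{c=0}^{b-1}2^c(z_{j,c}+z'_{j,c})\big)$. Each sum $z_{j,c}+z'_{j,c}$ can be set to $0$ or $\pm2x_{v_j}$, or to $0$ or $\pm2$ when $j=0$.
\end{itemize}

\begin{theorem}[Formal version of Theorem~\ref{thm:intro-equiv}]\label{thm:equiv}
A family with templates is log-learnable if and only if it has a $\poly(d/\eps)$-time multitask learner with $\poly(k/\eps)$ samples-per-task and at most $\poly(k/\eps)\log d$ tasks. In that case any $n\ge\log d$ tasks can be learned from $\poly(k/\eps)$ samples-per-task in time $\poly(n,d,1/\eps)$.
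\end{theorem}

Adding task-specific copies of features is a familiar device~\cite{EP04,Dau07}, and copies indexed by sets of tasks appear in prediction with expert advice~\cite{KAW12}. We add one copy for every way in which a group of tasks could use a feature.

\begin{proof}
Given the multitask learner, we learn a single task by presenting it $n$ times and returning one of the $n$ hypotheses at random. This has the same error and uses $nm\le\poly(k/\eps)\log d$ samples.

For the other direction, let $L=\lceil\log d\rceil$ and split the tasks into groups of size between $L$ and $2L$. Consider one group $J$, numbered $1,\dots,|J|$. Create $d'=k'd\,4^{2L}=\poly(d)$ features, indexed by tuples $(a,v,\psi^{(1)},\dots,\psi^{(2L)})$ with $a\in[k']$, $v\in[d]$ and $\psi^{(i)}:\bits\to\bits$. Task $i$ maps its examples to $\bits^{d'}$ by
\[
\Phi_i(x)_{(a,v,\psi^{(1)},\dots,\psi^{(2L)})}=\psi^{(i)}(x_v).
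\]
These maps do not depend on the targets.

Let $v_1,\dots,v_k$ include all relevant features, and let $\psi^{(i)}_1,\dots,\psi^{(i)}_{k'}$ represent $f^{(i)}$ in the template. For $i>|J|$ choose these maps arbitrarily. The features $w_a=(a,v_{\pi(a)},\psi^{(1)}_a,\dots,\psi^{(2L)}_a)$ are distinct, so $F(x')=G(x'_{w_1},\dots,x'_{w_{k'}})$ belongs to $\mcC_{d',k'}$. By construction,
\[
F(\Phi_i(x))=f^{(i)}(x)\qquad\text{for all $i\in J$ and all $x$.}
\]
The mapped tasks are therefore compatible for the learner of $\mcC_{d',k'}$, which uses $s=\poly(k/\eps)\log d$ samples. Take $q=\lceil2s/L\rceil=\poly(k/\eps)$ samples from each task. For task $i$, compute the hypothesis in the definition of $e(J,i)$ from the mapped samples, and compose it with $\Phi_i$. By Lemma~\ref{lem:pool}, the expected average error in every group is at most $2\eps$. Rescaling $\eps$ completes the proof.
\end{proof}

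\paragraph{Large-margin halfspaces.}
Suppose that task $i$ satisfies $y\,(\theta^{(i)}\cdot x)\ge\gamma$ for a unit vector $\theta^{(i)}$ supported on $V$, where $|V|\le k$. Use the features $\Phi_i(x)_{v,\sigma}=\sigma_ix_v$ for $\sigma\in\bits^{2L}$. For each $v\in V$, the vector $(\theta^{(i)}_v)_i$, padded with zeros, lies in $[-1,1]^{2L}$. It is therefore a convex combination $\sum_\sigma\mu_{v,\sigma}\sigma$. Then $\langle\mu,\Phi_i(x)\rangle=\theta^{(i)}\cdot x$ and $\|\mu\|_1\le k$. Fact~\ref{fact:winnow} with $W=k/\gamma$ and Lemma~\ref{lem:pool} give $m=O(k^2/(\gamma^2\eps))$ for any $n\ge\log d$. This recovers the sample bounds of~\cite{BBTUZ22} in expectation, with a larger polynomial running time.

\section{Lower Bounds}\label{sec:lower}

In this section learners may be nonuniform, and running time means the size of a randomized circuit. Both proofs turn a learner into a test, following the approach of Daniely, Linial and Shalev-Shwartz~\cite{DLS14}.

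\begin{lemma}[From learning to testing]\label{lem:test}
Suppose that a class has a multitask learner with $n$ tasks, $m$ samples-per-task, error $1/4$ and time $T$. Then there is a $\poly(n,m,d,T)$-time test that takes $n$ lists of $4m$ labeled examples and behaves as follows.
\begin{enumerate}
\item If each list is labeled by a concept in the class, and these concepts depend on $k$ common features, it accepts with probability at least $3/4$.
\item If the labels are i.i.d.\ uniform and independent of the points, it accepts with probability at most $5/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D^{(i)}$ be uniform on the $i$-th list, and run the learner. Choose a random $i$ and a random position in the $i$-th list, and accept if $h^{(i)}$ is correct there. The first claim is the learner's guarantee. In the second case, the position was sampled with probability at most $1/4$. If it was not, then its label is independent of the prediction. So the test accepts with probability at most $\frac14+\frac34\cdot\frac12$.
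\end{proof}

\subsection{The number of samples-per-task}

\begin{assumption}[Noisy sparse parities]\label{ass:parity}
There are constants $\beta,c,\kappa_0>0$ such that the following holds for all large $N$ and all integers $\kappa_0\le\kappa\le\log N$. A \emph{noisy example} for $U\subseteq[N]$ is a pair $(z,\chi_U(z)\xi)$, where $z$ is uniform in $\bits^N$ and, independently, $\xi\in\bits$ equals $-1$ with probability $N^{-\beta}$. No randomized circuit of size $N^{c\kappa}$ recovers every $U$ of size $\kappa$ with probability $2/3$ from independent noisy examples.
\end{assumption}

The fastest algorithms that we know take time roughly $N^{\kappa/2}$~\cite{GRV11} or $N^{(1-\beta)\kappa}$~\cite{CSZ25}. We allow $\beta$ and $c$ to be arbitrarily small.

Our class consists of two-layer networks with a polynomial activation. Its members have low degree, so they are learnable. On the other hand, any short list of examples labeled by a majority of high-degree parities is also labeled by one of its members. Each task will use a different member, and the learner will see only the hard function. Let
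\[
p_r(j)=\sum_{i=0}^r(-2)^i\binom ji .
\]
This polynomial has degree $r$, takes integer values at all integers, and equals $(-1)^j$ for $j=0,\dots,r$. A \emph{literal} is a function $(1\pm x_v)/2$.

\begin{definition}
For $r\in[u]$ let $\theta_r=\lceil(u-r)/2\rceil$. The class $\mcN_{d,u}$ consists of the functions that equal $+1$ exactly when
\begin{equation}\label{eq:net}
\sum_{a=1}^u\alpha_a\,p_r\big(\ell_{a,1}(x)+\dots+\ell_{a,u}(x)-\theta_r\big)>0,
\end{equation}
where $r\in[u]$, each $\alpha_a\in\bits$, and each $\ell_{a,j}$ is a literal on one of the first $\lfloor d^{1/r}\rfloor$ variables.
\end{definition}

\begin{theorem}[Formal version of Theorem~\ref{thm:intro-samples}]\label{thm:samples}
Let $2\le u\le\sqrt{\log d}$ and $k=u^2$.
\begin{enumerate}
\item $\mcN_{d,u}$ has a $\poly(d/\eps)$-time learner with $2^{O(u)}\log(d)/\eps$ samples and error $\eps$.
\item It has $\log K=O(k\log k)$, and exhaustive search multitask learns it with error $\eps$ from $O(\log d)$ tasks and $O(k\log(k)/\eps)$ samples-per-task.
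\item Under Assumption~\ref{ass:parity}, for every $C\ge1$ there is a constant $B$ such that the following holds for all large $d$ and all such $u\ge B$. Every multitask learner for $\mcN_{d,u}$ with error $1/4$ and time $d^C$ has $m\ge\frac18\exp\big(u/(8B^2)\big)$, whatever its number of tasks.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro-samples} follows by taking $u$ to be a small constant times $\log M$. Interpolating parity on the middle layers of the cube goes back to~\cite{ABFR94}, and Daniely~\cite{Dan16} combined it with bundles of noisy equations to prove hardness of agnostic learning. There the remaining layers count as noise. We need every task to be exactly realizable, which we arrange by letting each task choose its own center for the cube.

\begin{lemma}[Low degree on every short list]\label{lem:local}
Let $r\in[u]$ and $8m<\exp(r^2/2u)$. For every set $A$ of $u$ coordinates and every list of $4m$ points, there are literals $\ell_v$ on the variables $v\in A$ and a sign $\alpha$ such that
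$\alpha\,p_r\big(\sum_{v\in A}\ell_v(x)-\theta_r\big)=\chi_A(x)$ for every $x$ in the list.
\end{lemma}
\begin{proof}
Choose $\sigma\in\bits^A$ uniformly, and set $\ell_v(x)=(1-\sigma_vx_v)/2$ and $\ell=\sum_v\ell_v$. For fixed $x$, the value $\ell(x)$ is binomial with parameters $u$ and $1/2$. By Hoeffding's inequality, $|\ell(x)-u/2|>r/2$ with probability at most $2\exp(-r^2/2u)<1/(4m)$. So some $\sigma$ has $\ell(x)-\theta_r\in\{0,\dots,r\}$ on the whole list. At these points
\[
p_r(\ell(x)-\theta_r)=(-1)^{\ell(x)-\theta_r}=(-1)^{\theta_r}\chi_A(\sigma)\chi_A(x).
\]
Take $\alpha=(-1)^{\theta_r}\chi_A(\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
For the first part, use as features all monomials of degree at most $r$ in the first $\lfloor d^{1/r}\rfloor$ variables, for all $r\in[u]$. There are at most $ud+1$ of them. Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients in the multilinear expansion. This norm is submultiplicative. For $0\le i<r$ we have $\|\sum_j\ell_{a,j}-\theta_r-i\|_1\le3u$, so each summand of~\eqref{eq:net} has norm at most $\sum_i(6u)^i/i!\le e^{6u}$. The left side $F$ of~\eqref{eq:net} is integer valued, so the target $f$ satisfies $f(x)(2F(x)-1)\ge1$ everywhere. Apply Fact~\ref{fact:winnow} with $W=2ue^{6u}+1$.

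For the second part, suppose that $\rel(f)\subseteq V$ with $|V|=k$. Setting the variables outside $V$ to $+1$ does not change $f$. It turns each of the $k$ literals into a constant or a literal on $V$. So we may take $K=u2^u(2k+2)^k$, and Fact~\ref{fact:occam} applies.

We turn to the third part. Let $B\ge\max\{2,\kappa_0+1,16C/\beta\}$ be a large constant, and set
\[
r=\lfloor u/B\rfloor,\qquad \kappa=u-1,\qquad N=\lfloor d^{1/r}/u\rfloor-1 .
\]
Since $d^{1/r}\ge2^{B\sqrt{\log d}}$, for large $d$ we have $N\ge d^{1/(2r)}\ge2^{\sqrt{\log d}}$. Hence $N$ is large, $\kappa_0\le\kappa\le\log N$, and
\begin{equation}\label{eq:dN}
d\le N^{2u/B}.
\end{equation}
Suppose that a learner violates the claimed bound. As $r\ge u/(2B)$, it has $8m<\exp(r^2/2u)$. Its input fits within its size, so $nm\le d^C$.

\emph{Building the lists.} From $u$ pairs $(z_a,b_a)\in\bits^N\times\bits$ we form one labeled example $(x,y)$. Choose $y$ uniformly. Fill the first $u(N+1)\le d^{1/r}$ coordinates of $x$ with the blocks $(z_a,yb_a)$ for $a\in[u]$, and set the other coordinates to $+1$. Using fresh pairs each time, form $n$ lists of $4m$ examples and run the test of Lemma~\ref{lem:test}.

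\emph{Uniform pairs.} If the pairs are uniform, then each $y$ is independent of its $x$. The test accepts with probability at most $5/8$.

\emph{Noisy examples.} Suppose that $b_a=\chi_U(z_a)\xi_a$ with $|U|=\kappa$. Let $V_a$ consist of the copy of $U$ in block $a$ together with the last coordinate of that block. Then $|V_a|=u$ and $\chi_{V_a}(x)=y\xi_a$. The probability that some example has $\sum_a\xi_a\le0$ is at most
\[
4nm\cdot2^uN^{-\beta u/2}\le4d^CN^{-\beta u/4}\le4N^{-\beta u/8}\le0.01,
\]
using~\eqref{eq:dN} and $B\ge16C/\beta$. Outside this event, every example satisfies $y\sum_a\chi_{V_a}(x)>0$. Apply Lemma~\ref{lem:local} to each list and each $V_a$. It shows that every list is labeled by a member of $\mcN_{d,u}$ that depends only on $\bigcup_aV_a$, a set of $k$ features common to all lists. The reduction does not need to find these members. The test accepts with probability at least $0.99\cdot\frac34>0.74$.

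\emph{Recovering $U$.} Fix $j\in[N]$, and replace the $j$-th coordinate of every noisy example by a fresh random bit. If $j\notin U$, the distribution is unchanged. If $j\in U$, the pairs become uniform. So $O(\log N)$ independent runs of the test decide whether $j\in U$ with failure probability $1/(3N)$. Doing this for every $j$ recovers $U$ with probability $2/3$. By~\eqref{eq:dN}, the circuit has size $d^{O(C)}\le N^{O(Cu/B)}$. This is at most $N^{c\kappa}$ when $B$ is large enough, contradicting Assumption~\ref{ass:parity}.
\end{proof}

\subsection{The number of tasks}

Our second lower bound uses Goldreich's generator~\cite{Gol00} on a random hypergraph, with a small polynomial stretch.

\begin{assumption}[Random local functions]\label{ass:prg}
There are a constant $\tau\in(0,1)$ and predicates $P_r:\bits^r\to\bits$, computable in time $2^{O(r)}$, such that the following holds for every large constant $r$. Let $z$ be uniform in $\bits^\lambda$, and let $e_1,\dots,e_E$ be $E=\lfloor\lambda^{1+\tau}\rfloor$ independent uniform $r$-tuples of distinct elements of $[\lambda]$. Given the tuples, circuits of size $2^{\lambda^{1-1/r}}$ distinguish $(P_r(z_{e_1}),\dots,P_r(z_{e_E}))$ from a uniform string with advantage $o(1)$.
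\end{assumption}

The usual candidate is the XOR-MAJ predicate~\cite{AL16}. The attacks on it that we know take time $\exp(\lambda^{1-O(\tau/r)})$~\cite{RRS17,CDMRR18}, and there are sum-of-squares lower bounds of the same form for the associated refutation problem~\cite{KMOW17}. This is consistent with the assumption for small $\tau$.

Let $\mcJ_{d,r}$ be the class of functions $P_r(x_{v_1},\dots,x_{v_r})$ with distinct $v_1,\dots,v_r\in[d]$. For constant $r$, enumeration learns it in polynomial time from $O(r\log(d)/\eps)$ samples. We consider tasks that share $k\gg r$ features, so that we may take $K=k^r$. At constant error, Corollary~\ref{cor:poly} uses $O(r^2\log k)$ samples-per-task and $O(k^r\log d)$ tasks. Exhaustive search needs only $O(k\log d)$ tasks.

\begin{theorem}[Formal version of Theorem~\ref{thm:intro-tasks}]\label{thm:tasks}
Under Assumption~\ref{ass:prg}, for every large constant $r$ there is a sequence of pairs $(d,k)$ with $k\to\infty$ such that the following holds. On all but finitely many of the pairs, any $\poly(d)$-time multitask learner for $\mcJ_{d,r}$ with $k$ shared features and error $1/4$ has
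\[
n\ge k^{\tau r/3}\log d\qquad\text{or}\qquad m\ge k^{\tau r/3}.
\]
\end{theorem}

As in~\cite{DV21}, the tuples of the generator become examples. We create one feature for each possible value of a block of the seed, a device that Vardi~\cite{Var26} uses to obtain juntas from LWE. The additional step is to sort the tuples into tasks by the blocks that they touch.

\begin{proof}
Split $[\lambda]$ into $g=\lfloor\lambda^{(1+\tau/2)/r}\rfloor$ blocks whose sizes differ by at most one. Set
\[
b=\lceil\lambda/g\rceil,\qquad d=r2^b,\qquad k=rg .
\]
Suppose that a learner violates both inequalities for infinitely many $\lambda$. Since $\tau<1$, we have $k^{\tau r/3}=O(\lambda^{(1+\tau/2)\tau/3})=o(\lambda^{\tau/2})$. Also $\log d=o(\lambda)$. So for these $\lambda$ we have $m=o(\lambda^{\tau/2})$ and $n=o(g^r)$.

For $v\in[\lambda]$, let $\mathrm{pos}(v)\in[b]$ be the position of $v$ within its block. Index the $d$ features by pairs $(a,w)\in[r]\times\bits^b$. Encode a tuple $e=(v_1,\dots,v_r)$ as the point $x(e)$ with
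\[
x(e)_{(a,w)}=w_{\mathrm{pos}(v_a)},
\]
and label it by the corresponding bit of the challenge string. The \emph{type} of $e$ is the sequence $(j_1,\dots,j_r)\in[g]^r$ of blocks that contain $v_1,\dots,v_r$.

Each type has probability $(1\pm o(1))g^{-r}$, so it occurs at least $(1-o(1))\lambda^{\tau/2}$ times in expectation. By Chernoff and union bounds, with probability $1-o(1)$ every type occurs at least $4m$ times. Reject if this fails. Otherwise fix $n$ distinct types, form a list from the first $4m$ examples of each, and run the test of Lemma~\ref{lem:test}.

If the challenge string is uniform, we accept with probability at most $5/8$. Suppose instead that it comes from a seed $z$. Let $z^{(j)}\in\bits^b$ be the $j$-th block of $z$, padded if necessary. A tuple of type $(j_1,\dots,j_r)$ has $z_{v_a}=x(e)_{(a,z^{(j_a)})}$ for every $a$. The list for this type is therefore labeled by
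\[
P_r\big(x_{(1,z^{(j_1)})},\dots,x_{(r,z^{(j_r)})}\big)\in\mcJ_{d,r}.
\]
All these concepts depend only on the features $(a,z^{(j)})$ with $a\in[r]$ and $j\in[g]$, of which there are at most $k$. So we accept with probability at least $3/4-o(1)$.

The distinguisher has size $\poly(d)=2^{O(b)}$, and $b=O(\lambda^{1-(1+\tau/2)/r})=o(\lambda^{1-1/r})$. This contradicts Assumption~\ref{ass:prg}.
\end{proof}

\paragraph{Templates cannot be dropped.}
Let $\mcC_{d,k}$ be the union, over $r\le\min\{k,\log d\}$, of the classes $\mcJ_{\lfloor d^{1/r}\rfloor,r}$ placed on the first coordinates. It has at most $d\log d$ members and can be enumerated in polynomial time, so it is log-learnable. Suppose that it had a polynomial-time multitask learner with error $1/4$, $m\le k^C$ and $n\le k^C\log d$. Run in dimension $d^r$, this learner would contradict Theorem~\ref{thm:tasks} for any large constant $r>3C/\tau$. So under Assumption~\ref{ass:prg}, Theorem~\ref{thm:equiv} does not extend to all families.

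\end{document}
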